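\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\T}{\mathcal T}
\newcommand{\M}{\mathcal M}
\newcommand{\N}{\mathcal N}
\newcommand{\PA}{\mathbf{PA}}
\newcommand{\Q}{\mathbf Q}
\newcommand{\rT}{\dot{\mathcal T}}
\newcommand{\iT}{\ddot{\mathcal T}}
\newcommand{\iQ}{\ddot{\mathbf Q}}
\newcommand{\rM}{\dot{\mathcal M}}
\newcommand{\svar}{\mathsf{var}}
\newcommand{\sterm}{\mathsf{term}}
\newcommand{\sform}{\mathsf{form}}
\newcommand{\senv}{\mathsf{env}}
\newcommand{\nat}{\mathsf{nat}}
\newcommand{\x}{\mathsf x}
\newcommand{\vv}{\mathsf v}
\newcommand{\nxt}{\mathsf{next}}
\newcommand{\inj}{\mathsf{inj}}
\newcommand{\emp}{\mathsf{empty}}
\newcommand{\push}{\mathsf{push}}
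\newcommand{\eval}{\mathsf{eval}}
\newcommand{\evalv}{\mathsf{eval}^{v}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\sat}{\mathrel{\dot\vDash}}
\newcommand{\gd}[1]{\ulcorner #1\urcorner}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\Prem}{\mathrm{Prem}}
\newcommand{\True}{\mathbf{True}}
\newcommand{\I}{\mathbf I}
\newcommand{\rI}{\dot{\mathbf I}}

\title{A Short Proof for Induction by Reflection\\ with Distinct Reflective Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
First-order induction is an infinite axiom scheme, while a theorem prover reads only finitely many axioms. Schoisswohl and Kov\'acs bridge this gap with the reflective extension of a theory. Their main theorem says that this extension has a truth predicate, and from it they derive a finite conservative extension of Peano Arithmetic.

We prove the truth predicate theorem by one structural induction with three cases, and deduce the conservativeness result for arithmetic and for arbitrary inductive datatypes. The statements need two corrections. The reflective variables must be pairwise distinct, which the original paper intends but does not axiomatise, and the truth biconditional is asserted for closed formulas only. Open formulas are covered by a version that refers to an environment. We show that the truth predicate theorem is false if either correction is omitted, and that the printed axioms do not entail Peano Arithmetic.
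\end{abstract}

\section{Introduction}

Proofs about recursive programs and data structures depend on induction, and in first-order logic induction takes one axiom for each formula. It has long been known that additional vocabulary can make such an axiomatisation finite. Kleene~\cite{Kleene} and Craig and Vaught~\cite{CV} showed this for recursively axiomatised theories in a finite language that have only infinite models, by describing syntax and satisfaction inside the theory. Closer to automated reasoning, Dowek and Werner~\cite{DW} present arithmetic with a sort of classes, and Kirchner~\cite{Kirchner} gives a finite theory of classes for expressing schemes.

Schoisswohl and Kov\'acs~\cite{SK,SKproc}, following the thesis~\cite{Thesis}, use a different axiom system. Their \emph{reflective extension} $\rT$ of a multi-sorted theory $\T$ has new sorts for variables, terms, formulas and environments, and a satisfaction relation $\sat$. The main result is the Truth Predicate theorem \cite[Theorem~2]{SK},
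\begin{equation}\label{eq:tb}
  \rT\vDash\ \phi\leftrightarrow(\emp\sat\gd\phi).
\end{equation}
It is used to show that a single reflective induction axiom yields a conservative extension of Peano Arithmetic $\PA$ \cite[Theorem~3]{SK}.

The argument for \eqref{eq:tb} in \cite{SK} is an induction on formulas, carried out for a special family of environment terms called stacks. Its atomic case transforms models in two ways. Each transformation has its own induction on terms, and one of these contains an induction on stacks. The application to $\PA$ uses a substitution formula, which calls for one more induction. The proceedings version \cite{SKproc} refers to \cite{SK} for the proof of \eqref{eq:tb}, and we know of no later proof.

We work in one fixed model instead, and use all of its environments. Every environment determines a variable assignment, and pushing a value updates that assignment. The reflective axioms then read exactly as the definition of first-order semantics, and a single induction finishes the proof. Stacks, model transformations and the substitution formula are no longer needed.

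As printed, however, Theorems~2 and~3 of \cite{SK} are false. The symbols $\vv_0$ and $\nxt$ are described there as constructors for the variables, but no listed axiom keeps the variables $\vv_0,\nxt(\vv_0),\dots$ apart. We therefore add the two usual constructor axioms, both of which hold in the intended model of \cite{SK}. Also, \eqref{eq:tb} has to be read for closed $\phi$, since its right-hand side has no free variables. The base theory remains arbitrary, and the signature, the G\"odel encoding and the reflective induction axiom are unchanged.

The ideas we use are classical. The induction is Tarski's argument that the recursive clauses for satisfaction yield the truth biconditionals~\cite{Tarski}. The reflective model is that of \cite{SK}, and it is used as in the standard proof that $\mathsf{ACA}_0$ is conservative over $\PA$~\cite{Simpson}. The removal of parameters from full induction is folklore; see \cite{KPD} for parameter-free schemes. We prove everything we need from these sources. Our contributions are the following:
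\begin{itemize}
\item We give a three-case proof of the truth predicate theorem, assuming the constructor axioms. It gives the biconditional for closed formulas and an environment version for all formulas (Section~\ref{sec:refl}).
\item Under the same axioms we show that reflective induction conservatively replaces the full induction scheme, parameters included, for $\PA$ and for arbitrary datatypes (Section~\ref{sec:ind}).
\item We refute the uncorrected statements, and determine exactly which models of the printed axioms satisfy the truth biconditionals for closed formulas (Section~\ref{sec:counter}).
\end{itemize}

\section{Preliminaries}

We use classical multi-sorted first-order logic with equality $\approx$ over a signature $\Sigma$. The variables of sort $\sigma$ are $\x^\sigma_0,\x^\sigma_1,\dots$. The primitive logical symbols are $\bot,\neg,\vee,\forall$, and the others are abbreviations. A theory is a set of closed formulas.

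It is convenient to treat terms and formulas together, as \emph{expressions}. An \emph{operator} is a function symbol, a predicate symbol, the equality symbol of some sort, or one of $\bot,\neg,\vee$. Thus every expression is a variable $x$, an application $o(E_1,\dots,E_n)$ of an operator with $n\ge0$, or a formula $\forall x.\phi$.

A structure $\M$ has a nonempty domain $\Delta_\sigma$ for each sort. An assignment $a$ maps each variable into the domain of its sort, and $a[x\mapsto d]$ is $a$ with the value at $x$ changed to $d$. The value $\sem E_a$ of an expression is a domain element or a truth value, given by
\begin{gather*}
  \sem x_a=a(x),\qquad
  \sem{o(E_1,\dots,E_n)}_a=o^{\M}(\sem{E_1}_a,\dots,\sem{E_n}_a),\\
  \sem{\forall x.\phi}_a\text{ is true}\iff
  \sem\phi_{a[x\mapsto d]}\text{ is true for all $d$ of the sort of $x$}.
\end{gather*}
Here $o^\M$ is the interpretation of $o$, which is the standard one for equality and the connectives. The value depends on $a$ only at the free variables of $E$. We write $\T\vDash\phi$ if $\phi$ is true in all models of $\T$ under all assignments.

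A theory $\T'$ over a larger signature is a \emph{conservative extension} of the $\Sigma$-theory $\T$ if the two entail the same $\Sigma$-formulas. This is certainly so when the $\Sigma$-reducts of the models of $\T'$ are exactly the models of $\T$.

An \emph{inductive datatype} is a sort $\tau$ with a finite set of function symbols of codomain $\tau$, its constructors. Call $X\subseteq\Delta_\tau$ \emph{inductive} if, for each constructor $c$, it contains $c^\M(d_1,\dots,d_n)$ whenever it contains those arguments $d_i$ that are of sort $\tau$. Any intersection of inductive sets is inductive, the empty intersection being $\Delta_\tau$. For a formula $\phi[x]$ with a distinguished variable $x$ of sort $\tau$, the induction premise
\[
  \Prem_\tau(\phi)\ :=\ \bigwedge_{c}\ \forall z_1,\dots,z_n.
  \Big(\big(\bigwedge_{z_i\text{ of sort }\tau}\phi[z_i]\big)\to\phi[c(z_1,\dots,z_n)]\Big),
\]
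with fresh $z_i$, says that the set of $x$ satisfying $\phi$ is inductive. The \emph{induction scheme} $\I_\tau$ consists of the universal closures of $\Prem_\tau(\phi)\to\forall x.\phi$, for all $\Sigma$-formulas $\phi$. It says that $\Delta_\tau$ is the only inductive set that is $\Sigma$-definable with parameters.

\section{Reflective extension}\label{sec:refl}

We first restate the construction of \cite{SK} in the language of operators, and then prove the main theorem. Fix a theory $\T$ over $\Sigma$. The letters $\sigma,\tau$ range over the sorts of $\Sigma$.

\subsection{Signature}

\begin{definition}[Reflective signature]
The signature $\dot\Sigma$ extends $\Sigma$ by the sorts $\svar_\sigma$, $\sterm_\sigma$, $\sform$ and $\senv$, by a predicate $\sat$ on $\senv\times\sform$, and by the function symbols
\begin{align*}
 \vv_0^\sigma&:\svar_\sigma, & \emp&:\senv,\\
 \nxt_\sigma&:\svar_\sigma\to\svar_\sigma, & \push_\sigma&:\senv\times\svar_\sigma\times\sigma\to\senv,\\
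 \inj_\sigma&:\svar_\sigma\to\sterm_\sigma, & \evalv_\sigma&:\senv\times\svar_\sigma\to\sigma,\\
 \dot\forall_\sigma&:\svar_\sigma\times\sform\to\sform, & \eval_\sigma&:\senv\times\sterm_\sigma\to\sigma.
\end{align*}
It also has a function symbol $\dot o$ for each operator $o$ of $\Sigma$. Where $o$ takes or forms a term of sort $\sigma$, the symbol $\dot o$ has sort $\sterm_\sigma$. Where $o$ takes or forms a formula, $\dot o$ has sort $\sform$.
\end{definition}

Put $\vv^\sigma_{i+1}:=\nxt_\sigma(\vv^\sigma_i)$. For a variable $x=\x_i^\sigma$ we write $\dot x$ for its \emph{reflective variable}, the closed term $\vv_i^\sigma$.

\subsection{Axiomatisation}

Let $\val(e,u)$ abbreviate the term $\eval_\sigma(e,u)$ if $u$ has sort $\sterm_\sigma$, and the formula $e\sat u$ if $u$ has sort $\sform$. Let $\equiv$ mean $\approx$ between terms and $\leftrightarrow$ between formulas. The reflective extension $\rT$ consists of $\T$ and the universal closures of the following formulas, for all sorts and operators of $\Sigma$:
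\begin{align}
 \evalv_\sigma(\push_\sigma(e,v,x),v)&\approx x \tag{A1}\label{A1}\\
 v\not\approx w\ \to\ \evalv_\sigma(\push_\sigma(e,w,x),v)&\approx\evalv_\sigma(e,v) \tag{A2}\label{A2}\\
 \evalv_\sigma(\push_\tau(e,w,x),v)&\approx\evalv_\sigma(e,v)\qquad(\sigma\ne\tau) \tag{A3}\label{A3}\\
 \val(e,\inj_\sigma(v))&\approx\evalv_\sigma(e,v) \tag{A4}\label{A4}\\
 \val(e,\dot o(u_1,\dots,u_n))&\equiv o(\val(e,u_1),\dots,\val(e,u_n)) \tag{A5}\label{A5}\\
 \val(e,\dot\forall_\sigma(v,p))&\leftrightarrow\forall x{:}\sigma.\ \val(\push_\sigma(e,v,x),p). \tag{A6}\label{A6}
\end{align}
These are exactly the axioms of \cite[Section~3.2]{SK}. The line \eqref{A5} collects the six axioms given there for $f$, $P$, $\approx$, $\bot$, $\neg$ and $\vee$. For example, for negation it reads $(e\sat\dot\neg p)\leftrightarrow\neg(e\sat p)$.

We write $\rT^+$ for $\rT$ together with the universal closures of the constructor axioms
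\begin{equation}
 \nxt_\sigma(v)\not\approx\vv_0^\sigma,\qquad
 \nxt_\sigma(v)\approx\nxt_\sigma(w)\to v\approx w. \tag{V}\label{V}
\end{equation}
We use them only to obtain $\vv_i^\sigma\not\approx\vv_j^\sigma$ for $i<j$. Indeed, cancelling $\nxt_\sigma$ from $\vv_i^\sigma\approx\vv_j^\sigma$ a total of $i$ times would leave $\vv_0^\sigma\approx\nxt_\sigma(\vv^\sigma_{j-i-1})$. If $\T$ is finite and $\Sigma$ has finitely many sorts and symbols, then $\rT^+$ is finite.

\subsection{Consistency and Conservativeness}

\begin{definition}[Reflective interpretation]\label{def:model}
Given a $\Sigma$-structure $\M$ and an assignment $a$, expand $\M$ to a $\dot\Sigma$-structure $\rM_a$ as follows. The sorts $\svar_\sigma$, $\sterm_\sigma$ and $\sform$ consist of the variables of sort $\sigma$, the $\Sigma$-terms of sort $\sigma$ and the $\Sigma$-formulas. The sort $\senv$ consists of all assignments in $\M$. The new symbols are interpreted by
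\begin{align*}
 \vv_0^\sigma&=\x_0^\sigma, & \dot o(E_1,\dots,E_n)&=o(E_1,\dots,E_n), & \push_\sigma(e,x,d)&=e[x\mapsto d],\\
 \nxt_\sigma(\x_i^\sigma)&=\x_{i+1}^\sigma, & \dot\forall_\sigma(x,\phi)&=\forall x.\phi, & \evalv_\sigma(e,x)&=e(x),\\
 \inj_\sigma(x)&=x, & \emp&=a, & \val(e,E)&=\sem E_e.
\end{align*}
\end{definition}

\begin{theorem}[Reflective model]\label{thm:model}
If $\M\vDash\T$, then $\rM_a\vDash\rT^+$ for every assignment $a$. Hence $\rT$ and $\rT^+$ are conservative extensions of $\T$, and are consistent if $\T$ is.
\end{theorem}

\begin{proof}
In $\rM_a$, axioms \eqref{A1}--\eqref{A3} are the definition of $e[x\mapsto d]$, and \eqref{A4}--\eqref{A6} are the three clauses defining $\sem E_e$. The axioms \eqref{V} hold because $i\mapsto i+1$ is injective and omits $0$. Finally, the $\Sigma$-reduct of $\rM_a$ is $\M$, and $\T\subseteq\rT\subseteq\rT^+$.
\end{proof}

\subsection{Truth predicate}

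\begin{definition}[G\"odel encoding]
The code of a $\Sigma$-expression is the closed $\dot\Sigma$-term given by
\[
 \gd x=\inj_\sigma(\dot x),\qquad
 \gd{o(E_1,\dots,E_n)}=\dot o(\gd{E_1},\dots,\gd{E_n}),\qquad
 \gd{\forall x.\phi}=\dot\forall_\sigma(\dot x,\gd\phi),
\]
where $x$ has sort $\sigma$.
\end{definition}

When a $\dot\Sigma$-structure $\N$ is fixed, we let closed terms and reflective symbols also denote their interpretations. Each element $e$ of sort $\senv$ determines an assignment $a_e$ to the variables of $\Sigma$:
\[
  a_e(x):=\evalv_\sigma(e,\dot x)\qquad\text{for $x$ of sort $\sigma$.}
\]

\begin{theorem}[Truth Predicate]\label{thm:truth}
In every model $\N$ of $\rT^+$, every $\Sigma$-expression $E$ and every element $e$ of sort $\senv$ satisfy
\begin{equation}\label{eq:main}
  \val(e,\gd E)=\sem E_{a_e}.
\end{equation}
In particular, $\rT^+\vDash\phi\leftrightarrow(\emp\sat\gd\phi)$ for every closed $\Sigma$-formula $\phi$.
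\end{theorem}

\begin{proof}
For a variable $x$ of sort $\sigma$ and $d\in\Delta_\sigma$ we have
\begin{equation}\label{eq:push}
  a_{\push_\sigma(e,\dot x,d)}=a_e[x\mapsto d].
\end{equation}
The two sides agree at $x$ by \eqref{A1}. They agree at any other variable $y$ of sort $\sigma$ by \eqref{A2}, since $\dot y\ne\dot x$. They agree at variables of other sorts by \eqref{A3}.

We prove \eqref{eq:main} by induction on $E$, for all $e$ at once.
\begin{description}
\item[case $x$.] By \eqref{A4}, $\val(e,\gd x)=\evalv_\sigma(e,\dot x)=a_e(x)$.

\item[case $o(E_1,\dots,E_n)$.] By \eqref{A5} and the induction hypothesis,
\[
 \val(e,\gd E)=o^\N\big(\val(e,\gd{E_1}),\dots,\val(e,\gd{E_n})\big)
 =o^\N\big(\sem{E_1}_{a_e},\dots,\sem{E_n}_{a_e}\big)=\sem E_{a_e}.
\]

\item[case $\forall x.\phi$.] By \eqref{A6}, $\val(e,\gd E)$ is true iff $\val(\push_\sigma(e,\dot x,d),\gd\phi)$ is true for all $d\in\Delta_\sigma$. By the induction hypothesis and \eqref{eq:push}, the latter value is $\sem\phi_{a_e[x\mapsto d]}$. This is true for all $d$ iff $\sem E_{a_e}$ is true.
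\end{description}
For the last claim take $e=\emp$. The value of a closed formula does not depend on the assignment.
\end{proof}

The argument in \cite{SK} also passes through a weaker reading of \eqref{eq:tb}, in which one side is entailed iff the other is. In $\rT^+$ this reading needs no restriction to closed formulas.

\begin{corollary}
For every $\Sigma$-formula $\phi$, we have $\rT^+\vDash\phi$ iff $\rT^+\vDash(\emp\sat\gd\phi)$.
\end{corollary}

\begin{proof}
The forward direction follows from \eqref{eq:main}. Conversely, let $\phi$ be false under $a$ in a model of $\rT^+$ with $\Sigma$-reduct $\M$. In the model $\rM_a$ of $\rT^+$ we have $a_{\emp}=a$, so $\emp\sat\gd\phi$ is false there by \eqref{eq:main}.
\end{proof}

\section{Induction by Reflection}\label{sec:ind}

For a datatype $\tau$, put $\True[p,x]:=(\push_\tau(\emp,\vv_0^\tau,x)\sat p)$, with $x$ as the distinguished variable. The \emph{reflective induction axiom} of \cite{SK} is
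\begin{equation*}
 \forall p{:}\sform.\ \big(\Prem_\tau(\True[p,x])\to\forall x{:}\tau.\ \True[p,x]\big). \tag{$\rI_\tau$}
\end{equation*}
In a given structure it says that each of the sets
\[
  X_p:=\{d\in\Delta_\tau\mid \push_\tau(\emp,\vv_0^\tau,d)\sat p\}
\]
equals $\Delta_\tau$ if it is inductive. So we only have to compare the sets $X_p$ with the definable sets. The axiom fixes the environment to be $\emp$ and gives us no control over the values of parameters. We remove the parameters by taking an intersection.

\subsection{Natural Numbers}

Let $\Sigma$ have the single sort $\nat$ and the symbols $0,\mathsf s,+,\times$, with constructors $0$ and $\mathsf s$. Let $\Q$ consist of the axioms of $\PA$ other than induction. These say that $\mathsf s$ is injective and omits $0$, and give the recursion equations for $+$ and $\times$. Including Robinson's axiom that every nonzero number is a successor changes nothing below. Thus $\PA=\Q\cup\I_\nat$. Put
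\[
 \iQ:=\dot\Q\cup\{\rI_\nat\},\qquad \iQ^+:=\dot\Q^+\cup\{\rI_\nat\}.
\]

\begin{theorem}\label{thm:pa}
The $\Sigma$-reducts of the models of $\iQ^+$ are exactly the models of $\PA$. Hence the finite theory $\iQ^+$ is a conservative extension of $\PA$.
\end{theorem}

\begin{proof}
Write $\tau$ for $\nat$.

\smallskip\noindent\textbf{(1) Every model of $\iQ^+$ satisfies $\PA$.}
Only $\I_\tau$ needs to be checked. Let $\phi(x,\bar y)$ be a $\Sigma$-formula with induction variable $x$ and remaining free variables $\bar y$. After renaming variables we may assume $x=\x_0^\tau$. The formula
\[
  \psi(x)\ :=\ \forall\bar y.\ \big(\Prem_\tau(\phi)\to\phi(x,\bar y)\big)
\]
defines the intersection $Y$ of all inductive sets of the form $\{d\mid\phi(d,\bar b)\}$. So $Y$ is inductive. Since $\psi$ has no free variable other than $\x_0^\tau$, equations \eqref{eq:main} and \eqref{eq:push} give $X_{\gd\psi}=Y$. Now $\rI_\tau$ yields $Y=\Delta_\tau$. Hence every inductive set $\{d\mid\phi(d,\bar b)\}$ equals $\Delta_\tau$, which is the induction axiom for $\phi$.

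\smallskip\noindent\textbf{(2) Every model $\M$ of $\PA$ expands to a model of $\iQ^+$.}
Take $\rM_a$ for any assignment $a$. By Theorem~\ref{thm:model}, only $\rI_\tau$ needs to be checked. An element $p$ of sort $\sform$ is a $\Sigma$-formula, and
\[
  X_p=\{d\mid\sem p_{a[\x_0^\tau\mapsto d]}\text{ is true}\}.
\]
This set is definable in $\M$ with parameters. As $\M\vDash\I_\tau$, it equals $\Delta_\tau$ if it is inductive.
\end{proof}

\subsection{Arbitrary datatypes}

Let $\T$ be any theory over any signature $\Sigma$, and let $\mathcal D$ be a set of inductive datatypes of $\Sigma$. Let $\mathcal C$ consist of the $\Sigma$-sentences stating that the constructors of each datatype are injective and have disjoint ranges. The reflective inductive extension of \cite[Section~4.2]{SK}, with \eqref{V} added, is
\[
  \iT^+:=\rT^+\cup\mathcal C\cup\{\rI_\tau\mid\tau\in\mathcal D\}.
\]

\begin{theorem}
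The $\Sigma$-reducts of the models of $\iT^+$ are exactly the models of $\T\cup\mathcal C\cup\bigcup_{\tau\in\mathcal D}\I_\tau$. Hence $\iT^+$ is a conservative extension of that theory.
\end{theorem}

\begin{proof}
The proof of Theorem~\ref{thm:pa} uses no property of $\Q$ or of the constructors of $\nat$. Apply it to each $\tau\in\mathcal D$, with $\T\cup\mathcal C$ in place of $\Q$. In part (2), the same expansion $\rM_a$ serves for all $\tau$.
\end{proof}

\section{Counter-models}\label{sec:counter}

The proofs above are complete and do not depend on this section. Here we show why the statements of \cite{SK} had to be corrected. Our claims concern the printed axioms only. A prover input that declares $\svar_\sigma$ as an algebraic datatype already includes \eqref{V}.

\paragraph{Open formulas.}
Suppose $\T$ has a model $\M$ with $|\Delta_\sigma|\ge2$, and let $\phi$ be $\x_0^\sigma\approx\x_1^\sigma$. In $\rM_a$ the formula $\phi$ is true under some assignments and false under others, while the closed formula $\emp\sat\gd\phi$ has a fixed truth value. So neither $\rT$ nor $\rT^+$ entails their equivalence.

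\paragraph{Distinct variables.}
For closed formulas, our proof covers every model of the printed axioms in which the conclusion is true.

\begin{proposition}\label{prop:exact}
A model of $\rT$ satisfies $\phi\leftrightarrow(\emp\sat\gd\phi)$ for all closed $\Sigma$-formulas $\phi$ iff the elements $\vv_0^\sigma,\vv_1^\sigma,\dots$ are pairwise distinct for every sort $\sigma$ with $|\Delta_\sigma|\ge2$.
\end{proposition}

\begin{proof}
The proof of Theorem~\ref{thm:truth} uses \eqref{V} only through $\dot y\ne\dot x$, in order to show that two elements of $\Delta_\sigma$ are equal in \eqref{eq:push}. If $|\Delta_\sigma|=1$ they are equal anyway. So the condition is sufficient.

Conversely, suppose $\dot x=\dot y$ for different variables $x,y$ of sort $\sigma$. Then $\gd x=\gd y$, so by \eqref{A5} we have $e\sat\gd{x\approx y}$ for every $e$. Two applications of \eqref{A6} give $\emp\sat\gd{\forall x.\forall y.\,x\approx y}$. The biconditional for this closed formula forces $|\Delta_\sigma|=1$.
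\end{proof}

The printed axioms do not guarantee this condition. Modify Definition~\ref{def:model} by taking $\svar_\sigma=\{\x_0^\sigma\}$ for every $\sigma$, letting $\nxt_\sigma$ be the identity, and keeping only the terms and formulas in which no other variables occur, free or bound. Call the result $\rM_a^1$. Axioms \eqref{A1}--\eqref{A6} do not mention $\nxt_\sigma$, and they hold for the same reasons as before. Hence $\rM_a^1\vDash\rT$ whenever $\M\vDash\T$. By Proposition~\ref{prop:exact}, statement \eqref{eq:tb} fails for some closed $\phi$ as soon as $\T$ has a model in which some sort has at least two elements.

The same construction refutes the printed form of \cite[Theorem~3]{SK}.

\begin{proposition}
The theory $\iQ$ does not entail $\forall x.\exists y.\,(x\approx y+y\vee x\approx\mathsf s(y+y))$, which is a theorem of $\PA$.
\end{proposition}

\begin{proof}
We use the familiar structure $\M=\mathbb Z[t]^+$ (see \cite{Kaye}). Its domain $\Delta$ consists of $0$ and the integer polynomials with positive leading coefficient, with the usual operations and $\mathsf s(f)=f+1$. It satisfies $\Q$, including the predecessor axiom, and the stated sentence fails at $x=t$. It remains to check $\rI_\nat$ in $\rM_a^1$.

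Let $\mathcal B$ be the Boolean algebra consisting of the finite subsets of $\mathbb N$ and their complements in $\Delta$. We claim that every formula $p$ containing no variable but $\x_0$ defines a set $X_p\in\mathcal B$. An equation defines the zero set of some $r\in\mathbb Z[\x_0]$. If $r=0$, this set is $\Delta$. Otherwise it is a finite subset of $\mathbb N$, since comparing leading terms shows $r(f)\ne0$ for nonconstant $f$. The formulas $\bot$ and $\forall\x_0.q$ are closed, so they define $\emptyset$ or $\Delta$. Negation and disjunction preserve membership in $\mathcal B$. This proves the claim.

An inductive set contains $\mathbb N$, and the only member of $\mathcal B$ that contains $\mathbb N$ is $\Delta$. So $\rI_\nat$ holds.
\end{proof}

\section{Conclusion}

When the reflective variables are distinct, pushing a value onto an environment updates the assignment that the environment represents. From this identity the truth predicate theorem for closed formulas follows by one induction with three cases. An intersection of inductive sets then recovers the full induction scheme from the reflective induction axiom, for any inductive datatype. Distinctness is necessary for the truth biconditionals on every sort with at least two elements. Two constructor axioms per sort secure it, so the extension of a finite theory over a finite signature remains finite.

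\begin{thebibliography}{99}

\bibitem{CV} W.~Craig and R.~L.~Vaught. Finite axiomatizability using additional predicates. \emph{Journal of Symbolic Logic} 23(3):289--308, 1958.

\bibitem{DW} G.~Dowek and B.~Werner. Arithmetic as a theory modulo. In \emph{Term Rewriting and Applications (RTA 2005)}. Springer, 2005.

\bibitem{Kaye} R.~Kaye. \emph{Models of Peano Arithmetic}. Oxford University Press, 1991.

\bibitem{KPD} R.~Kaye, J.~Paris and C.~Dimitracopoulos. On parameter free induction schemas. \emph{Journal of Symbolic Logic} 53(4):1082--1097, 1988.

\bibitem{Kirchner} F.~Kirchner. A finite first-order theory of classes. In \emph{Types for Proofs and Programs (TYPES 2006)}. Springer, 2007.

\bibitem{Kleene} S.~C.~Kleene. Finite axiomatizability of theories in the predicate calculus using additional predicate symbols. In \emph{Two Papers on the Predicate Calculus}, Memoirs of the AMS 10, pp.~27--68, 1952.

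\bibitem{Thesis} J.~Schoisswohl. \emph{Automated Induction by Reflection}. Diploma thesis, TU Wien, 2020. doi:10.34726/hss.2020.75342.

\bibitem{SK} J.~Schoisswohl and L.~Kov\'acs. Automating induction by reflection. Extended version, arXiv:2106.05066, 2021.

\bibitem{SKproc} J.~Schoisswohl and L.~Kov\'acs. Automating induction by reflection. In \emph{LFMTP 2021}. arXiv:2107.07669.

\bibitem{Simpson} S.~G.~Simpson. \emph{Subsystems of Second Order Arithmetic}, second edition. Cambridge University Press, 2009.

\bibitem{Tarski} A.~Tarski. The concept of truth in formalized languages. In \emph{Logic, Semantics, Metamathematics}. Clarendon Press, 1956.

\end{thebibliography}
\end{document}
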